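# The Key Capacity of Physical Identifiers with Binary Enrollment and Adaptive Re-Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key agreement with a hidden identifier measured through a broadcast channel (BC) is extended to a decoder that adaptively chooses which cell to measure next and may return to earlier cells. For binary encoder measurements and arbitrary noise correlation within a cell, the secret-key capacity is determined for every measurement budget. So are the minimum storage and privacy-leakage rates of codes that recover the encoder measurement. For a uniform visible identifier with binary symmetric noise and a fixed budget strictly between one and two measurements per cell, returning to cells reduces this minimum leakage by a factor that grows without bound as the noise vanishes.

## I. Introduction

A physical unclonable function (PUF) consists of many cells, such as ring oscillators, whose outputs are fixed by manufacturing variations. In the source model for key agreement [2], [3], an encoder measures the cells at enrollment and publishes *helper data*. A decoder later measures the cells again to reconstruct a secret key. The helper data should be short, should hide the key, and should reveal little about the identifier [4], [5].

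Günlü, Schaefer, and Kramer [1] model the encoder and decoder measurements as outputs of a BC, which allows correlated noise. Their example weighs better hardware against repeated measurements, whose delay is proportional to their total number. Every cell in that comparison is measured equally often. A decoder that holds the helper data could instead decode part of them, find the cells that look suspicious, measure those again, and repeat. We ask for the best key rate over all such strategies for a given total number of measurements.

The closest earlier work concerns side-information "vending machines" [6], where the encoder's message selects an action that controls each measurement. Simeone [7] adds in-block memory and repeat requests. Key-storage-leakage-cost regions with actions are found in [8] and bounded for correlated noise in [9], and [8] lists adaptive measurements as future work. These models scan the source once, so a measurement of a later cell cannot cause an earlier cell to be measured again. Letting the decoder state select the repeated symbols is a known design idea in hybrid retransmission protocols [10], but we know of no capacity theorem for it.

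We give an outer bound for all finite alphabets and all adaptive strategies, and we show that it is tight when the encoder measurement is binary. This determines the key capacity. It also determines the key-leakage-storage regions of codes that recover the encoder measurement, as secure sketches do [11]. The capacity is the value of a concave program for a single cell, and it can be strictly larger than the key rate of every scheme that scans the cells once.

The outer bound describes a guide who knows the enrolled bit and *watches the decoder's measurements*. The difficulty is that the helper data are written before these measurements exist. We replace the guide by one stored random walk per cell, which the decoder stops at times that depend on its measurements. This is a Skorokhod embedding [12]. The fact that a stopped walk can reproduce any experiment on a binary state is used in information economics by Morris and Strack [13]. We convey the walks by successive Wyner–Ziv coding [14], [15].

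Section II defines the problem. Sections III and IV state the outer bound and the capacity results, and Section V revisits the example of [1]. The proofs are in Sections VI–VIII.

## II. Problem Definitions

A cell consists of a hidden output $X$, an encoder measurement $\widetilde X$, and a sequence $Y_1,Y_2,\ldots$ of potential decoder measurements, called *reads*. They are related by an arbitrary BC $P_{\widetilde XY_1Y_2\cdots|X}$. The alphabets $\mathcal X,\widetilde{\mathcal X},\mathcal Y$ are finite, and the $n$ cells are independent and identically distributed (i.i.d.). We write $X^n,\widetilde X^n$ for strings across cells and $Y^k$ for the first $k$ reads of one cell. Logarithms are to base 2, $H_b$ is the binary entropy function, and $[x]^+=\max\{0,x\}$.

In the *generated-secret* (GS) model, the encoder maps $\widetilde X^n$ to a key $S$ and helper data $W$. In the *chosen-secret* (CS) model, $S$ is uniform and independent of the cells, and the encoder maps $(\widetilde X^n,S)$ to $W$. The encoder and decoder may use private randomness.

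**Definition 1.** At step $t$, an *adaptive decoder* uses $W$ and its earlier observations $Z^{t-1}$ to select a cell or to stop. If it selects a cell, then $Z_t$ is the next unused read of that cell. After $T$ reads in total it outputs $\hat S$. The decoder is *one-pass* if it never returns to a cell after reading another one. ◊

One-pass decoders include fixed repetition, per-cell sequential tests, and schemes in which the helper data choose a stopping rule for each cell.

**Definition 2.** A tuple $(R_s,R_\ell,R_w)$ of nonnegative rates is *achievable with budget* $\Gamma\ge0$ if for every $\delta>0$ there is a code of some length $n\ge1/\delta$ with

$$
\begin{aligned}
&\Pr[\hat S\ne S]\le\delta &&\text{(reliability)}\\
&\log|\mathcal S|-H(S|W)\le\delta &&\text{(strong secrecy and uniformity)}\\
&\log|\mathcal S|\ge n(R_s-\delta)&&\text{(key rate)}\\
&I(X^n;W)\le n(R_\ell+\delta)&&\text{(privacy)}\\
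&\log|\mathcal W|\le n(R_w+\delta)&&\text{(storage)}\\
&\mathbb E[T]\le n(\Gamma+\delta)&&\text{(measurement delay).}
\end{aligned}
$$

The *key capacity* $C(\Gamma)$ of either model is the supremum of the achievable $R_s$, and $C_{\rm op}(\Gamma)$ is its analogue for one-pass decoders. A tuple is achievable *with recovery* if the decoder outputs the pair $(S,\widetilde X^n)$ with error probability at most $\delta$. The sets of such tuples are $\mathcal C_{\rm gs}(\Gamma)$ and $\mathcal C_{\rm cs}(\Gamma)$. ◊

## III. An Outer Bound

Let $v$ range over the finite strings on $\mathcal Y$, including the empty string $\varnothing$. Define the channel of the next read by

$$K_v(y|a)=\Pr[Y_{|v|+1}=y\mid \widetilde X=a,\ Y^{|v|}=v],$$

chosen arbitrarily if the condition has probability zero. For a nonnegative vector $\nu$ on $\widetilde{\mathcal X}$ with total mass $|\nu|$, let $\phi_v(\nu)$ be $|\nu|$ times the mutual information of $K_v$ with input distribution $\nu/|\nu|$. Set $\phi_v(0)=0$.

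A *flow* is a family $\mu=(\mu_v)$ of nonnegative vectors such that

$$\mu_\varnothing(a)\le P_{\widetilde X}(a),\qquad \mu_{vy}(a)\le\mu_v(a)K_v(y|a). \tag{1}$$

Its *cost* is $G(\mu)=\sum_v|\mu_v|$ and its *value* is $\Phi(\mu)=\sum_v\phi_v(\mu_v)$. Put

$$F(\Gamma)=\sup\{\Phi(\mu):G(\mu)\le\Gamma\}. \tag{2}$$

To interpret (2), suppose a guide knows $\widetilde X$, watches the reads of one cell, and stops them at a randomized time $N$. Then $\mu_v(a)=\Pr[\widetilde X=a,Y^{|v|}=v,N>|v|]$ is a flow, and every flow arises in this way. Hence

$$F(\Gamma)=\sup_{\mathbb E[N]\le\Gamma}\ \sum_{k\ge1}\Pr[N\ge k]\;I(\widetilde X;Y_k\mid Y^{k-1},N\ge k).$$

As with directed information [16], the conditioning is causal. The sum counts what the reads reveal and excludes what the guide's decisions reveal.

Define the regions

$$
\begin{aligned}
\mathcal R_{\rm gs}(\Gamma)=\{(R_s,R_\ell,R_w):\ &0\le R_s\le F(\Gamma),\quad R_\ell\ge[I(X;\widetilde X)-F(\Gamma)]^+,\\ &R_w\ge H(\widetilde X)-F(\Gamma)\},\\
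\mathcal R_{\rm cs}(\Gamma)=\{(R_s,R_\ell,R_w):\ &(R_s,R_\ell,R_w-R_s)\in\mathcal R_{\rm gs}(\Gamma)\}.
\end{aligned}
$$

**Theorem 1 (Outer Bound).** *For all finite alphabets, every BC, and every $\Gamma\ge0$, we have $C(\Gamma)\le F(\Gamma)$ in both models. Moreover, $\mathcal C_{\rm gs}(\Gamma)\subseteq\mathcal R_{\rm gs}(\Gamma)$ and $\mathcal C_{\rm cs}(\Gamma)\subseteq\mathcal R_{\rm cs}(\Gamma)$.*

We record some properties of (2). Each $\phi_v$ is continuous, concave, and positively homogeneous, and therefore superadditive. Thus $F$ is concave and nondecreasing. Since $0\le F(\Gamma)\le\Gamma\log|\mathcal Y|$, it is also continuous.

The function $\eta(\nu)=|\nu|H(\nu/|\nu|)$ is nonnegative and superadditive, hence monotone. By (1),

$$\phi_v(\mu_v)=\eta(\mu_v)-\sum_y\eta\big(\mu_vK_v(y|\cdot)\big)\le\eta(\mu_v)-\sum_y\eta(\mu_{vy}).$$

Telescoping gives

$$\sum_{v'\text{ with prefix }v}\phi_{v'}(\mu_{v'})\le\eta(\mu_v). \tag{3}$$

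**Remark 1.** The total mass at depth $d$ is nonincreasing in $d$, so it is at most $\Gamma/(d+1)$. By (3), setting $\mu_v=0$ for $|v|\ge d$ loses at most $\Gamma\log|\widetilde{\mathcal X}|/(d+1)$. Finite-dimensional concave programs therefore give $F$ to any prescribed accuracy.

## IV. Rate Regions

Our main result is that stored helper data attain the guide's value.

**Theorem 2 (Binary Enrollment).** *Suppose $|\widetilde{\mathcal X}|=2$. For all finite $\mathcal X,\mathcal Y$, every BC, and every $\Gamma\ge0$, the key capacity of both models is*

$$C(\Gamma)=F(\Gamma).$$

*The regions with recovery are $\mathcal C_{\rm gs}(\Gamma)=\mathcal R_{\rm gs}(\Gamma)$ and $\mathcal C_{\rm cs}(\Gamma)=\mathcal R_{\rm cs}(\Gamma)$.*

We next quantify the benefit of returning to cells for a binary symmetric channel (BSC).

**Theorem 3 (Visible Source with BSC Reads).** *Suppose $\widetilde X=X\sim{\rm Bern}(1/2)$ and the reads are independent outputs of a BSC$(p)$ with input $X$, where $0<p<1/2$.*

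1. *We have $C(\Gamma)=\Gamma(1-H_b(p))$ if and only if $\Gamma\le1/(1-2p)$.*
2. *For fixed $0<\gamma<1$ and $p\to0$, we have*

$$1-C(1+\gamma)=p\log\frac1\gamma+o(p), \tag{4}$$

$$1-C_{\rm op}(1+\gamma)=(1-\gamma+o(1))\,p\log\frac1p. \tag{5}$$

*With recovery and budget $1+\gamma$, the minimum privacy-leakage and GS storage rates also satisfy (4) for adaptive decoders and (5) for one-pass decoders.*

**Remark 2.** A fixed second read of a cell is worth less than the first. Part 1 shows that an adaptive decoder has no such diminishing returns up to $1/(1-2p)$ reads per cell.

**Remark 3.** We do not know whether Theorem 1 is tight for all larger encoder alphabets. Without recovery, we determine the key capacity but not the full trade-off with storage and leakage.

## V. Example

The example of [1] has $X\sim{\rm Bern}(1/2)$, a BSC$(0.05)$ for the encoder, and independent BSC$(0.15)$ reads. Two reads of every cell give key rate $0.4528$, and three give $0.5462$. One read with better hardware, a BSC$(0.05)$, gives $0.5471$.

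The channel $K_v$ depends on the majority symbol in $v$ and on its margin. Let the *reference* $\rho$ be the majority symbol, or the last read if there is a tie. The first three columns below describe $K_v$. Each pair lists the case $a=\rho$ and then the case $a\ne\rho$.

| String $v$ | $K_v(\rho\mid\rho)$ | $K_v(\rho\mid1-\rho)$ | $r_v(\rho)$ | $D(K_v(\cdot\mid a)\Vert r_v)$ at most | $\alpha_v(a)$ |
|---|---|---|---|---|---|
| empty (any $\rho$) | 0.815 | 0.185 | 0.5 | 0.3092, 0.3092 | 0.196, 0.196 |
| other ties | 0.815 | 0.185 | 0.6 | 0.1543, 0.5229 | 0.041, 0.409 |
| margin 1 | 0.8436 | 0.3108 | 0.68 | 0.1008, 0.4118 | 0, 0.276 |
| margin 2 | 0.8489 | 0.5898 | 0.68 | 0.11, 0.026 | 0, 0 |
| margin $\ge3$ | in $[0.78,0.85]$ | in $[0.78,0.85]$ | 0.68 | 0.11, 0.11 | 0, 0 |

The last three columns certify an upper bound. For all $v$ and $a$ they satisfy

$$D(K_v(\cdot|a)\|r_v)+\sum_yK_v(y|a)\alpha_{vy}(a)\le0.165+\alpha_v(a).$$

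Multiply by $\mu_v(a)$ and sum over $v$ and $a$. Using (1) and $\phi_v(\mu_v)\le\sum_a\mu_v(a)D(K_v(\cdot|a)\|r_v)$, we obtain

$$C(\Gamma)\le0.196+0.165\,\Gamma.$$

For a lower bound, fix $0<q\le1$. Take equality in (1) at the empty string and at ties, and stop at margin two. At margin one, keep all mass with $a\ne\rho$ and reduce the mass with $a=\rho$ until the pair is proportional to $(0.815q,\,0.185)$. From one tie to the next, the total mass is multiplied by $\beta=0.1275(1+q)$. Writing $\phi_{(0)}$ and $\phi_{(1)}$ for $\phi_v$ at margins zero and one, we have

$$G=1+\frac{0.185+0.815q+\beta}{1-\beta},$$

$$\Phi=1-H_b(0.185)+\frac{\phi_{(1)}(0.815q,\,0.185)+0.1275\,\phi_{(0)}(1,q)}{1-\beta}.$$

The choice $q=0.52$ gives $G<2$ and $\Phi>0.523$. The choice $q=0.64$ gives $G<2.16$ and $\Phi>0.548$. Therefore

$$0.523\le C(2)\le0.526,$$

and the budget needed to match the better hardware lies between $2.12$ and $2.16$ reads per cell.

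At two reads per cell, the key-rate advantage of better hardware found in [1] thus holds against every adaptive strategy. However, the loss from using the cheaper hardware falls from about $17\%$ to about $4\%$. At the same time, the privacy-leakage rate falls from $0.261$ to at most $0.191$.

## VI. Proof of Theorem 2

By Theorem 1, it suffices to achieve $\mathcal R_{\rm gs}(\Gamma)$ and $\mathcal R_{\rm cs}(\Gamma)$ with recovery. Let $\widetilde{\mathcal X}=\{0,1\}$.

### A. Replacing the Guide by a Random Walk

Fix a flow with $G(\mu)\le\Gamma$ and $\mu_v=0$ for $|v|\ge d$. By Remark 1, the values of such flows approach $F(\Gamma)$. Define

$$q_v(a)=\frac{\mu_v(a)}{\Pr[\widetilde X=a,Y^{|v|}=v]},$$

with $0/0=0$. Let $v^-$ be $v$ without its last symbol, and give $\varnothing$ a formal parent $\bot$ with $q_\bot\equiv1$. By (1), we have $q_v\le q_{v^-}$.

Put $\ell_1(\theta)=2\theta$ and $\ell_0(\theta)=2(1-\theta)$. Let $m_v=(q_v(0)+q_v(1))/2$, which is zero exactly when $\mu_v=0$. If $m_v>0$, let $\theta_v=q_v(1)/(2m_v)$, so that

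$$q_v(a)=m_v\,\ell_a(\theta_v). \tag{6}$$

In particular, $m_\bot=1$ and $\theta_\bot=1/2$.

*The walk.* Consider the finite grid formed by $0$, $1/2$, $1$, and all $\theta_v$. Under an auxiliary law $Q$, let $U_0=1/2,U_1,U_2,\ldots$ be the nearest-neighbor walk on this grid with zero-mean steps and absorption at $0$ and $1$. By the gambler's ruin formula, the walk started at a grid point $\theta$ visits the grid point $\theta'$, time zero included, with probability

$$\psi(\theta,\theta')=\min_{a:\ \ell_a(\theta')>0}\frac{\ell_a(\theta)}{\ell_a(\theta')}.$$

If $m_v>0$, then (6) and $q_v\le q_{v^-}$ give

$$\frac{m_v}{m_{v^-}}\le\psi(\theta_{v^-},\theta_v). \tag{7}$$

Since $\ell_a(U_j)$ is a nonnegative $Q$-martingale with mean one, the formula

$$\Pr[U^j=u^j\mid\widetilde X=a]=Q(u^j)\,\ell_a(u_j) \tag{8}$$

defines a consistent test channel. We generate the walk from $\widetilde X$ through (8). Given $\widetilde X$, it is independent of all reads.

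*The reading rule.* For every $v$ with $m_v>0$, take an independent coin $\xi_v$ with success probability $m_v/(m_{v^-}\psi(\theta_{v^-},\theta_v))$. This is at most one by (7). Let $\Xi$ collect the coins, which have the same law under $Q$. Set $\tau_\bot=0$. If $m_v>0$, $\tau_{v^-}<\infty$, and $\xi_v$ succeeds, set

$$\tau_v=\inf\{j\ge\tau_{v^-}:U_j=\theta_v\}.$$

Otherwise set $\tau_v=\infty$. The strong Markov property and induction on $|v|$ give

$$Q(\tau_v<\infty)=m_v. \tag{9}$$

In round $j=0,1,\ldots$, the decoder learns $U_j$. A cell whose reads so far are $v$ is read again in round $\tau_v$, so several reads may occur in one round. Let $O_j$ consist of $\Xi$ and all reads made through round $j$, with $O_{-1}=\Xi$. Then $O_j$ is a function of $(U^j,\Xi,Y^d)$.

**Lemma 1.** *The expected number of reads is at most $\Gamma$, and*

$$\Phi_L:=\sum_{j=0}^{L-1}I(\widetilde X;O_j\mid U^j,O_{j-1})\longrightarrow\Phi(\mu)\quad\text{as }L\to\infty.$$

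*Proof.* Just before a read in round $j$, the decoder knows a triple $(u^j,\xi,v)$ for which $\tau_v=j$. In particular, $u_j=\theta_v$. We have

$$
\begin{aligned}
&\Pr[\widetilde X=a,U^j=u^j,\Xi=\xi,Y^{|v|}=v]\\
&\quad\overset{(a)}=\Pr[\widetilde X=a,Y^{|v|}=v]\;Q(u^j,\xi)\,\ell_a(\theta_v)\\
&\quad\overset{(b)}=\frac{Q(u^j,\xi)}{m_v}\,\mu_v(a),
\end{aligned}
$$

where $(a)$ follows by (8) and $(b)$ by (6). Given this triple and $\widetilde X=a$, the read has law $K_v(\cdot|a)$.

Whether a further read occurs in round $j$ is determined by what the decoder already knows. We may therefore expand $\Phi_L$ by the chain rule, one read at a time. By homogeneity, the triple above contributes $Q(u^j,\xi)\phi_v(\mu_v)/m_v$. Thus

$$\Phi_L=\sum_{v:\,m_v>0}\frac{Q(\tau_v<L)}{m_v}\,\phi_v(\mu_v).$$

The expected number of reads in the first $L$ rounds is the same sum with $|\mu_v|$ in place of $\phi_v(\mu_v)$. Both claims now follow by (9). ∎

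Fix $L$, and put $V_j=U_j$ for $1\le j<L$ and $V_L=\widetilde X$. Define $R_j=I(\widetilde X;V_j|V^{j-1},O_{j-1})$. Applying the chain rule to the sequence $\Xi,O_0,V_1,O_1,\ldots,O_{L-1},V_L$ gives

$$\sum_{j=1}^LR_j=H(\widetilde X)-\Phi_L. \tag{10}$$

### B. Storing the Walks

**Lemma 2.** *Let $R>H(\widetilde X)-F(\Gamma)$ and $\delta>0$. There are maps $f_n:\{0,1\}^n\to\{0,1\}^{\lfloor nR\rfloor}$ and adaptive decoders that make at most $n(\Gamma+\delta)$ reads and recover $\widetilde X^n$ from $f_n(\widetilde X^n)$ with error probability tending to zero.*

*Proof.* By Lemma 1 and (10), we can choose $\mu$, $L$, and $\epsilon>0$ such that $\sum_j(R_j+3\epsilon)<R$. The Markov chain $V^L-\widetilde X-(Y^d,\Xi)$ implies the chain $V_j-(\widetilde X,V^{j-1})-O_{j-1}$. Hence

$$R_j=I(V_j;\widetilde X,V^{j-1})-I(V_j;V^{j-1},O_{j-1}). \tag{11}$$

We use letter typicality and the covering, conditional typicality, and joint typicality lemmas [17, Chs. 2–3]. The typicality parameters increase from layer to layer and are all sufficiently small in terms of $\epsilon$ and $\delta$.

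*Encoder.* For each $j$, independently draw a codebook of $2^{n(I(V_j;\widetilde X,V^{j-1})+\epsilon)}$ words with i.i.d. letters of law $P_{V_j}$. Assign each index independently and uniformly to one of $2^{n(R_j+3\epsilon)}$ bins. For $j=1,\ldots,L$, the encoder selects the first word $V_j^n$ that is jointly typical with $(\widetilde X^n,V_1^n,\ldots,V_{j-1}^n)$, or the first word of the codebook if there is none. It stores the $L$ bin indices. By the covering lemma, all searches succeed with probability tending to one. In that case $V_L^n=\widetilde X^n$.

*Decoder.* The decoder draws independent coins for each cell and performs round $0$. For $j=1,\ldots,L$, it looks in the stored bin of layer $j$ for the unique word that is jointly typical with the decoded layers and with its observations through round $j-1$. If $j<L$, it then performs round $j$ in every cell. It aborts if a search fails or if it would exceed $n(\Gamma+\delta)$ reads.

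*Error analysis.* Let $O_j^n$ be the observations that the reading rule would produce from the encoder's words, with the rule extended arbitrarily to paths of probability zero. Given $\widetilde X^n$ and these words, the pairs $(Y^d,\Xi)$ of the cells are independent with law $P_{Y^d\Xi|\widetilde X}$. By conditional typicality, all these sequences are jointly typical with probability tending to one. Since $O_j$ and the number of reads are letter-by-letter functions of them, the selected words then pass the decoder's tests with $O^n_{j-1}$, and the budget is respected.

The tuple $(V_1^n,\ldots,V_{j-1}^n,O_{j-1}^n)$ is independent of codebook $j$. By (11), the expected number of words in that codebook that are jointly typical with it is at most $2^{n(R_j+2\epsilon)}$. The bin assignments are independent of these words and of the selected index. Thus another typical index shares the stored bin with probability at most $2^{-n\epsilon}$.

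Outside these finitely many error events, induction on $j$ shows that the decoder finds $V_j^n$ and, for $j<L$, observes exactly $O_j^n$. Some choice of codebooks and bins therefore has vanishing error probability. ∎

### C. Proof for the GS Model

We use privacy amplification in the following standard form [18, Ch. 17]. Let $(A^n,E^n)$ be i.i.d. on finite alphabets, and let $M$ be a function of $A^n$ with at most $2^{nR_0}$ values. If $0\le R'<H(A|E)-R_0$, then there are maps $\kappa$ into $\{0,1\}^{\lfloor nR'\rfloor}$ such that

$$\lfloor nR'\rfloor-H(\kappa(A^n)\mid E^n,M)\to0. \tag{12}$$

Fix $\epsilon>0$ and put

$$R=H(\widetilde X)-F(\Gamma)+\epsilon,\qquad R'=[\min\{R,H(\widetilde X|X)\}-\epsilon]^+.$$

Take $f_n$ from Lemma 2. Take $\kappa$ from (12) with $(A,E)=(\widetilde X,X)$ and constant $M$, or let $\kappa$ be empty if $R'=0$.

To reduce the leakage, we use the familiar device of encrypting each block with randomness from the preceding one [19]. Split $Bn$ cells into blocks $\widetilde X^n_{(1)},\ldots,\widetilde X^n_{(B)}$, and store $W=(W_1,\ldots,W_B)$, where

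$$W_1=f_n(\widetilde X^n_{(1)}),\qquad W_b=f_n(\widetilde X^n_{(b)})\oplus\kappa(\widetilde X^n_{(b-1)})\quad(b\ge2).$$

Here $\kappa$ is padded with zeros. The decoder recovers the blocks in order. For fixed $B$, its error probability vanishes and its storage rate is at most $R$. Moreover,

$$
\begin{aligned}
H(W|X^{Bn})&\overset{(a)}\ge\sum_{b=2}^BH\big(W_b\mid X^{Bn},\widetilde X^n_{(b)},\ldots,\widetilde X^n_{(B)}\big)\\
&\overset{(b)}=(B-1)\,H(\kappa(\widetilde X^n)|X^n)\\
&\overset{(c)}\ge(B-1)(nR'-1-o(1)).
\end{aligned}
$$

Step $(a)$ uses the chain rule in reverse order and the fact that $W_{b+1},\ldots,W_B$ are functions of blocks $b,\ldots,B$. Step $(b)$ uses the independence of the blocks, and $(c)$ follows by (12).

The privacy-leakage rate is thus at most $R-(1-1/B)R'+o(1)$. As $B\to\infty$ and $\epsilon\to0$, this tends to $[I(X;\widetilde X)-F(\Gamma)]^+$.

Finally, apply (12) to $\widetilde X^{Bn}$ with constant $E$ and $M=W$. This gives a key that satisfies strong secrecy and uniformity at any rate below $H(\widetilde X)-R=F(\Gamma)-\epsilon$. If $R_s=0$, use a constant key. Every tuple in $\mathcal R_{\rm gs}(\Gamma)$ is therefore achievable with recovery.

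### D. Proof for the CS Model

As in [1], generate a key $S'$ of the same length as the chosen key $S$, and append $S\oplus S'$ to $W$. This adds $R_s$ to the storage rate. The appended string is independent of the cells and of $W$, so the privacy leakage is unchanged. The decoder recovers $S'$ and hence $S$. Finally,

$$I(S;W,S\oplus S')\le\log|\mathcal S|-H(S'|W)\to0.$$

This achieves $\mathcal R_{\rm cs}(\Gamma)$ and completes the proof of Theorem 2. ∎

## VII. Proof of Theorem 1

Let $\Omega$ be the decoder's private randomness, and let $\mathbf Z=(Z_1,Z_2,\ldots)$ be padded with a blank symbol after time $T$.

**Lemma 3.** *In both models, every code with $\mathbb E[T]<\infty$ satisfies*

$$I(\widetilde X^n,S;\mathbf Z\mid W,\Omega)\le nF(\mathbb E[T]/n).$$

*Proof.* Since $F$ is concave, it suffices to treat a fixed value of $\Omega$. Consider a history $h=(w,z^{t-1})$ of positive probability after which the decoder reads. Let $i(h)$ be the selected cell, let $v(h)$ be the string of its earlier reads, and put

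$$\nu_h(a)=\Pr[(W,Z^{t-1})=h,\ \widetilde X_{i(h)}=a].$$

Given $(\widetilde X^n,S,W)$, the read sequences of the cells are independent, each with law $P_{Y_1Y_2\cdots|\widetilde X}$. For fixed $w$, the event $Z^{t-1}=z^{t-1}$ specifies exactly a prefix of each of these sequences. Hence, given $(\widetilde X^n,S)$ and $h$, the next read has law $K_{v(h)}(\cdot|\widetilde X_{i(h)})$.

Define $\mu_v=\frac1n\sum_{h:\,v(h)=v}\nu_h$. Then $n\mu_v(a)$ is the expected number of cells with enrolled value $a$ that are read when their earlier reads are $v$. Each cell has at most one first read, so $\mu_\varnothing\le P_{\widetilde X}$. The expected number of cells with value $a$ whose record ever equals $vy$ is $n\mu_v(a)K_v(y|a)$, and each of them is read at most once with that record. Thus $\mu$ satisfies (1), and $G(\mu)=\mathbb E[T]/n$. We obtain

$$I(\widetilde X^n,S;\mathbf Z|W)\overset{(a)}=\sum_h\phi_{v(h)}(\nu_h)\overset{(b)}\le n\sum_v\phi_v(\mu_v)\le nF(\mathbb E[T]/n),$$

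where $(a)$ is the chain rule and $(b)$ uses the superadditivity, homogeneity, and continuity of $\phi_v$. ∎

Now consider a code that satisfies Definition 2.

*Secret-key rate.* Lemma 3 and Fano's inequality give

$$\log|\mathcal S|-\delta\le H(S|W)\le nF(\Gamma+\delta)+1+\delta\log|\mathcal S|. \tag{13}$$

Dividing by $n\ge1/\delta$ and letting $\delta\to0$ shows that $R_s\le F(\Gamma)$. This step does not assume recovery.

*Storage rate.* By (13), $\log|\mathcal S|=O(n)$. With recovery, Lemma 3 and Fano's inequality therefore give

$$H(\widetilde X^n,S|W)\le n(F(\Gamma)+\epsilon_\delta), \tag{14}$$

where $\epsilon_\delta\to0$ as $\delta\to0$. Thus

$$\log|\mathcal W|\ge I(\widetilde X^n,S;W)\ge H(\widetilde X^n,S)-n(F(\Gamma)+\epsilon_\delta).$$

The entropy $H(\widetilde X^n,S)$ is at least $nH(\widetilde X)$ in the GS model and equals $nH(\widetilde X)+\log|\mathcal S|$ in the CS model. This proves both storage bounds.

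*Privacy-leakage rate.* In both models, (14) gives

$$I(X^n;W)\ge I(X^n;\widetilde X^n)-H(\widetilde X^n|W)\ge n\big(I(X;\widetilde X)-F(\Gamma)-\epsilon_\delta\big).$$

This completes the proof of Theorem 1. ∎

## VIII. Proof of Theorem 3

By Theorem 2, we have $C=F$, and the minimum leakage and GS storage rates with recovery both equal $1-F$. Let $c=1-H_b(p)$. We use the inequality $H_b((1+x)/2)\le1-x^2/2$.

### A. The Linear Segment

Every flow satisfies $\Phi\le cG$. The flow $\mu_v(0)=\mu_v(1)=p^{|v|}/2$ attains equality and has cost $\sum_{k\ge0}(2p)^k=1/(1-2p)$. Scaling it down covers all smaller budgets.

Conversely, take a flow of cost $G>0$ and let $\Delta=\sum_v|\mu_v(0)-\mu_v(1)|$. By (1), we have $\min_a\mu_{vy}(a)\le p\,\mu_v(1-y)$. Summing gives

$$G-\Delta=2\sum_v\min_a\mu_v(a)\le1+2pG.$$

The entropy inequality and the Cauchy–Schwarz inequality then yield

$$\Phi\le cG-\frac{(1-2p)^2\Delta^2}{2G}\le cG-\frac{(1-2p)^2}{2G}\big([(1-2p)G-1]^+\big)^2.$$

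If $\Gamma>1/(1-2p)$, the right side extends continuously to $0\le G\le\Gamma$ and is strictly below $c\Gamma$ on that interval. Hence $F(\Gamma)<c\Gamma$.

### B. Adaptive Decoders at Low Noise

Let $p$ be small and put $g=\gamma-3p$. For $y\in\{0,1\}$ and $\bar y=1-y$, set

$$\mu_\varnothing=(\tfrac12,\tfrac12),\qquad (\mu_y(y),\mu_y(\bar y))=\tfrac12(g,p),\qquad (\mu_{y\bar y}(y),\mu_{y\bar y}(\bar y))=\tfrac p2(g,1-p),$$

and let all other $\mu_v$ vanish. With $s=p(g+1-p)$, the cost is $1+g+p+s\le1+\gamma$. The value is

$$\Phi=c+(g+p)\Big[H_b\Big(\frac s{g+p}\Big)-H_b(p)\Big]+s\Big[H_b\Big(\frac\gamma{1+\gamma}\Big)+o(1)\Big].$$

Using $H_b(x)=x\log(e/x)+O(x^2)$, we obtain

$$1-\Phi=p(1+\gamma)\Big[\log\frac{1+\gamma}\gamma-H_b\Big(\frac\gamma{1+\gamma}\Big)\Big]+o(p)=p\log\frac1\gamma+o(p).$$

For the converse, consider any flow of cost at most $1+\gamma$. We have

$$
\begin{aligned}
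\Phi&\overset{(a)}\le c|\mu_\varnothing|+\sum_y\Big[\mu_y(\bar y)\log\frac\gamma p+\mu_y(y)\log\frac\gamma{\gamma-p}\Big]\\
&\overset{(b)}\le c|\mu_\varnothing|+p\log\frac\gamma p+(1+\gamma-|\mu_\varnothing|)\log\frac\gamma{\gamma-p}\\
&\overset{(c)}\le c+p\log\frac\gamma p+\gamma\log\frac\gamma{\gamma-p}\\
&=1-p\log\frac1\gamma+O(p^2).
\end{aligned}
$$

Step $(a)$ uses (3) and bounds each entropy by the cross entropy with the distribution $(p/\gamma,1-p/\gamma)$. Step $(b)$ follows by (1) and the cost constraint. Step $(c)$ holds because $|\mu_\varnothing|\le1$ and $c\ge\log\frac\gamma{\gamma-p}$ for small $p$. This proves (4).

### C. One-Pass Decoders at Low Noise

Fix $\Omega$ and group the chain rule in the proof of Lemma 3 by visits to cells. There are at most $n$ visits. Condition on the history at the start of a visit. Let $\pi$ be the probability that the cell's bit is one, and let $\sigma$ be the probability that the visit ends after one read. The expected length $t$ of the visit is at least $2-\sigma$. The information gained in the visit is at most

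$$H_b(\pi)-\sigma\min_yH(X|Y_1=y), \tag{15}$$

where the last entropy is computed with prior $\pi$.

If $|\pi-\frac12|>p^{1/3}$, then $H_b(\pi)\le1-2p^{2/3}\le1-H_b(p)$ for small $p$. Otherwise, the posterior error probability after either first read is $p(1+o(1))$, uniformly in $\pi$. Hence there is a number $\lambda=(1-o(1))H_b(p)$, depending only on $p$, such that (15) is at most

$$1-\sigma\lambda\le1-2\lambda+\lambda t.$$

Since $1-2\lambda\ge0$ for small $p$, summing over the visits gives

$$I(X^n,S;\mathbf Z|W,\Omega)\le n(1-2\lambda)+\lambda\,\mathbb E[T].$$

Use this in place of Lemma 3 in Section VII. It follows that $1-C_{\rm op}(1+\gamma)$, and the storage and leakage rates with recovery, are all at least $(1-\gamma)\lambda$.

For achievability, read a fraction $\gamma$ of the cells twice and the others once. Slepian–Wolf coding [17, Ch. 10] recovers $X^n$ with storage rate

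$$(1-\gamma)H_b(p)+\gamma H(X|Y_1,Y_2)=(1-\gamma)H_b(p)+O(p).$$

The leakage rate is no larger, and (12) gives a key rate of one minus this amount. This proves (5). ∎
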